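# Arbitrary Dynamics and Undecidable Termination in Digital MemComputing

Claude

*Autonomous unpublished manuscript*

**The digital memcomputing machine of Bearden, Pei and Di Ventra is a system of differential equations for solving 3-SAT. It has been argued that, on a satisfiable formula, the machine has neither periodic orbits nor chaos and finds a solution in at most linear time. Here we ask which motions a satisfiable formula can actually produce. We keep the published equations, parameters and memory cap, and we use a standard initialization of the memory. We show that every continuous vector field on a cube is reproduced, to any accuracy, by some of the voltages of a satisfiable formula. We also show that it is undecidable whether the machine ever solves a satisfiable formula, and that no computable function bounds the duration of its successful runs. Finally, we exhibit a satisfiable formula whose phase space contains a horseshoe and infinitely many periodic orbits. The results concern the exact continuous-time flow on specially built formulas with repeated clauses. The first two hold on open, but very small, sets of initial voltages.**

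A dynamical SAT solver turns a Boolean formula into a flow and waits for that flow to reach a satisfying assignment. The solver of Ercsey-Ravasz and Toroczkai [2] uses unbounded clause weights and is transiently chaotic. The digital memcomputing machine (DMM) of Ref. [1] keeps all its variables bounded and performs well on planted benchmarks.

Reference [1], following Ref. [3], attributes this performance to a structural principle: the existence of a solution forces the dynamics to be simple. Later numerical work found chaos in these equations, but traced it to noise and discretization [4].

**Universality in dynamical systems**

Some classes of equations are known to place almost no restriction on the dynamics. Examples are competing species [5], particles in potential wells [6] and recurrent neural networks [7]. A flow that simulates a computer has undecidable long-term behavior [8].

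Our simulation of a computer borrows the idea of storing counters in clocks that run at different rates from the theory of hybrid automata [9]. It passes through differential equations built from the function $x_+=\max(x,0)$. Simulation by such equations was raised as a question in Ref. [10] and is used in Ref. [11], and we claim no priority for that step. The "universal memcomputing machines" of Ref. [12] are an abstract model and do not concern the equations studied here.

**The digital memcomputing solver**

In a DMM the equations and parameters are fixed, and the formula is the only thing left to design. It must be satisfiable, and the memory must build up by itself from its initial value. We show that the dynamics can be programmed even under these restrictions. The model is stated in Box 1.

> **Box 1. The equations in terms of levels**
>
> Each variable has a voltage $v\in[-1,1]$. A literal of polarity $q=\pm1$ has *level* $(1-qv)/2$, so level 0 is true and level 1 is false. We use the same symbol for a literal and its level, so that $\bar u=1-u$.
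>
> A formula has $N$ variables and $M$ clauses. Each clause contains three distinct variables, and clauses may repeat. Let $C$ be the lowest level in a clause. By Eqs. (1)–(6) of Ref. [1], the clause $(\ell\vee\ell'\vee\ell'')$ *pushes* $\ell$ with strength
> $$x_lx_s\min(\ell',\ell'')+(1+\zeta x_l)(1-x_s)\,\theta\,\ell. \tag{1}$$
> A push $F$ contributes $-F/2$ to $\dot\ell$. Here $\theta=1$ if $\ell$ is the only lowest literal, and $\theta=0$ if it is not lowest. The memory of the clause obeys
> $$\dot x_s=20(x_s+10^{-3})(C-\tfrac14),\qquad \dot x_l=5(C-\tfrac1{20}), \tag{2}$$
> with $x_s\in[0,1]$, $x_l\in[1,X]$ and $X=10^4M$. Outward velocities are discarded at all bounds. We fix any of the published values $\zeta\in\{10^{-1},10^{-2},10^{-3}\}$.
>
> At ties we allow any measurable choice of $\theta\in[0,1]$. Absolutely continuous trajectories then exist [13], and our statements cover all of them.
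>
> A trajectory is *standard* if $x_l(0)=1$ and $x_s(0)=C(0)$ in every clause, as in Ref. [4]. It *finds a solution* when $C<1/2$ in every clause, which is the stopping rule of Ref. [1].

**Results and discussion**

Our first result says that the voltages can follow any prescribed flow.

**Theorem 1.** *Let $f$ be a continuous vector field on $Q=[-2,2]^D$, and let $\varepsilon>0$. There are a satisfiable formula, a constant $\omega>0$ and a nonempty open set of initial voltages with the following property. Every standard trajectory from this set has a time $t_0$ such that $y=10(v_1,\dots,v_D)$, as a function of $s=\omega(t-t_0)\ge0$, satisfies*
$$|y(0)|\le\varepsilon,\qquad |dy/ds-f(y)|\le\varepsilon$$
*until $y$ reaches the boundary of $Q$. No solution is found before then.*

If the origin lies in a trapping region of $f$ inside $Q$ and $\varepsilon$ is small, the imitation lasts forever. An unbounded computation needs more than such an approximation, but our construction is exact enough to support one.

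**Theorem 2.** *From a two-counter program $P$ one can compute a satisfiable formula and a rational ball of initial voltages, of positive volume, such that:*

- *if $P$ halts from zero counters, every standard trajectory from the ball finds a solution;*
- *otherwise none does.*

*Hence it is undecidable whether the DMM solves a given satisfiable formula from given rational voltages. Moreover, no computable function of $N+M$ bounds the time to solution of the standard trajectories that succeed.*

**Theorem 3.** *There is a satisfiable formula whose DMM has a compact invariant set, containing no solution, on which a return map factors onto the full shift on two symbols. Every periodic itinerary is realized by a periodic orbit.*

Unused variables can be added so that $N=\lceil M/\alpha_r\rceil$ for any fixed clause density $\alpha_r$. Theorem 2 therefore contradicts the linear time bound in Sec. XI of the supplement of Ref. [1], which is stated for all satisfiable instances. Theorem 3 shows that periodic orbits and chaotic invariant sets do coexist with solutions. The argument against them in Sec. IX of that supplement omits the second term of (1) and the cap $X$. Our construction uses both.

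**Saturated memory and one-way couplings**

A clause that keeps $C>1/4$ ends with memory $(x_s,x_l)=(1,X)$, and only the first term of (1) survives. Its highest literal then feels the lowest one without affecting it. This one-way coupling is a consequence of the minimum in (1).

A clause that keeps $C$ between $1/20$ and $1/4$ ends with memory $(0,X)$. It acts as a linear spring on a single literal. Together, the two kinds of clause form an arbitrary neural network.

While the memory is still growing, the weights are wrong. We hold the network at rest during this period by a symmetry, and we start it later with a timer. When the network raises a stop signal, two springs are released and the formula becomes satisfied.

**Conclusions**

Satisfiability alone does not make the memcomputing flow simple. Any guarantee of its efficiency must use further properties of the instances or of the initial voltages. Our results do not address typical performance on random instances, noisy dynamics, or finite-precision integration.

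---

# Supplementary Material

## I. Summary of Major Results

- In Section II, we attach a **satisfiable formula** to any network with one hidden layer.
- In Section III, we show that the **memory saturates** from its standard initial value while the network stays at rest.
- In Section IV, we show that the DMM then **runs the network** and finds a solution on a stop signal.
- In Section V, we deduce **arbitrary dynamics and chaos** (Theorems 1 and 3).
- In Section VI, we prove **undecidability** (Theorem 2).

## II. The Formula of a Network

### A. Networks

**Definition II.1 (Network).** A *network* is a finite list of rational *units* $(A_r,B_r,c_r)$, $r\ge1$, with $A_r,B_r\in\mathbb Q^D$. Its field is
$$f(y)=\sum_rA_r(B_r\cdot y+c_r)_+ .$$
A *$\sigma$-run* is a solution, with $y\in Q$ and some constant $K\ge1/\sigma$, of
$$y'=\sum_rA_r(\xi_r-\xi_0)_+,\qquad \xi_r'=K(B_r\cdot y+c_r-\xi_r). \tag{3}$$
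We require the function $\xi_0(s)$ and all the *lags* $\xi_r-B_r\cdot y-c_r$ to be at most $\sigma$ in absolute value. Primes denote $d/ds$.

**Remark.** A $\sigma$-run satisfies $|y'-f(y)|\le2\sigma\sum_r|A_r|$. Network fields are uniformly dense among continuous fields on $Q$ [14].

We append three units to the given network.

- The unit "$-$" has $B=0$ and $c=-1$. Its $A$ is chosen to make $\sum_rA_r=0$.
- The unit "$+$" has $A=0$ and $B\cdot y+c=y_1-\frac12$.
- The last unit has $A=0$ and $c=0$. Its $B$ is chosen to make $\sum_rB_r=0$.

The field is unchanged. Choose an integer $J\ge2$ that makes every $JA_{ri}$ an even integer, and a rational $\eta>0$ with
$$\eta\,(2\|B_r\|_1+|c_r|)\le10^{-3}\quad\text{for all }r.$$

Finally, let $n$ be a large even integer, divisible enough that all numbers of pads below are integers and all block multiplicities are even. Constants in $O(\cdot)$ depend only on the network, $J$ and $\eta$, and they can be computed from these.

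### B. Clauses

The variables are:

- the *signals* $u_1,\dots,u_D$;
- the *relays* $d_0,e,g$, and one relay $d_r$ for each unit;
- the auxiliary variables $h,p,o,o',T,T',b_1,\dots,b_{320}$.

For an integer $k$, the *block* $k\times(u;d,d')$ consists of $k$ copies of $(\bar u\vee\bar d\vee\bar d')$ if $k\ge0$, and of $|k|$ copies of $(u\vee\bar d\vee\bar d')$ otherwise. A *pad* on $d,d'$ is the pair of clauses $(h\vee\bar d\vee\bar d')$ and $(\bar h\vee\bar d\vee\bar d')$.

**Definition II.2 (Formula).** The formula $\Phi$ consists of the following clauses.

1. *Outputs:* $JA_{ri}\times(u_i;d_r,d_0)$ for all $r\ge1$ and all $i$.
2. *Inputs:* $(20\eta nB_{ri}-JA_{ri})\times(u_i;d_r,e)$ for all $r\ge1$ and all $i$.
3. *Stop clauses:* $2\times(p;d_+,d_0)$ and $(-2)\times(p;d_-,d_0)$.
4. *Pads:* for each $r\ge1$, take $n/18-\eta nc_r$ pads on $d_r,g$ (the *brakes*) and $n/8$ pads on $d_r,d_0$. Then add pads on $d_r,e$ until $\bar d_r$ occurs exactly $n$ times. This takes at least $n/4$ pads.
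5. *Timer clauses:* $(T\vee\bar T'\vee\bar g)$ and $(\bar T\vee T'\vee\bar g)$.
6. *Kick clauses:* $(b_j\vee\bar T\vee\bar T')$ for each $j$.
7. *Anchors:* a relay $d$ whose negation occurs $n_d$ times receives $\mu n_d/\zeta$ copies of the clause in the table.

| Relay | Anchor | $\mu$ |
|---|---|---|
| $e$ | $(e\vee p\vee o)$ | 7 |
| $d_r$, $r\ge1$ | $(d_r\vee o\vee o')$ | 8 |
| $g$ | $(g\vee T\vee o)$ | 8 |
| $d_0$ | $(d_0\vee p\vee o)$ | 9 |

We call the clauses of groups 1–5 *loads*, and we put $\nu=1+1/(\zeta X)\in[1,1.01]$.

**Remark.** The formula is satisfied by making $d_0,e,g$ false and all other variables true. The number $N$ does not depend on $n$, while $M\ge n$.

## III. Growth of the Memory

Near a trajectory on which every clause has a unique lowest literal, the field is Lipschitz. Discarding outward velocities on a box does not increase distances. Such a trajectory is therefore unique, and by Gronwall's inequality it depends continuously on its initial point.

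### A. The Central Trajectory

Fix $\lambda\in(0,\frac15)$. The *central trajectory* is the standard trajectory with these initial levels:

- every relay is at 0;
- $T=T'=\frac12-\lambda$;
- every $b_j$ is at $\frac1{20}$;
- all other variables are at $\frac12$.

Write $z=\frac12-T$.

**Lemma III.1 (Saturation).** *As long as $0<z<\frac15$, the following hold.*

*(i) The variables $u_i,h,p,o,o'$ stay at $\frac12$, and $T=T'$. All $d_r$ with $r\ge1$ coincide, and every relay is below $0.24$.*

*(ii) After a computable time $t_*$ that does not depend on $\lambda$, all loads have memory $(1,X)$ and all anchors have memory $(0,X)$. Moreover $0.06<g<0.07$, and every other relay is within $1/n$ of $1/(2\mu\nu)$.*

*Proof.* Suppose for the moment that all relays are below $0.24$. Then the anchors keep $x_s=0$ and push only their own relay. All clauses in groups 1–4 have $C=\frac12$. They share the long-term memory
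$$H(t)=\min(X,\,1+9t/4)$$
and a short-term memory that equals 1 for $t\ge1$.

The relays $d_r$, $r\ge1$, then obey identical equations. The signed multiplicities of the outputs of $u_i$ sum to zero, and so do those of its inputs. Hence the pushes on $u_i$ cancel. The same is true for $h$ and $p$. This gives (i), provided the bound on the relays persists.

Let $d$ be a relay, let $x$ be the long-term memory of its anchors, and put $Z=\mu(x+1/\zeta)\ge77$. Then
$$\dot d=\tfrac12n_d\,(W-Zd),$$
where $W$ is the mean push on $\bar d$. We have $0\le W\le H/2$, and $W\ge0.495H$ for $t\ge1$. The slack accounts for the two timer clauses. It suffices to show that $Z>2.1H$, since then $d\le1/4.2<0.24$.

Suppose that $Z=2.1H$ for the first time at $t'$. Then $H(t')\ge36$, so $t'\ge15$. Since $\dot Z\ge-9/4$ and $\dot H\le9/4$, we have $Z\le2.31H$ on $[t'-1,t']$. On this interval $x<X$ and $W/Z>0.21$.

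The relaxation rate of $d$ is at least 38, so $d\ge0.2$ on $[t'-\frac12,t']$. There
$$\dot Z=5\mu(d-\tfrac1{20})\ge5.25>2.1\,\dot H .$$
Thus $Z-2.1H$ is increasing just before its first zero, a contradiction.

All loads have $C\ge0.3$, so they saturate by time $X$. From then on $W/Z\ge0.495/(9\nu)>0.054$. Hence $x$ climbs to $X$, after which $d$ relaxes exponentially to the stated range. ∎

### B. The Timer

**Lemma III.2 (Long Delay).** *One can compute a rational $\lambda$ for which $z$ leaves $(0,\frac15)$ through $\frac15$, at a time $t_f>t_*+1$.*

*Proof.* While $0<z<\frac15$ we have $\bar g>0.76$, so the timer is autonomous. Let $(x_s,x_l)$ be the common memory of the timer clauses, which have $C=\frac12-z$. Let $b$ be the common level of the $b_j$, and let $\tilde x$ be the short-term memory of the kick clauses. Their long-term memory stays at 1, because $b\le\frac1{20}$. Therefore
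$$2\dot z=2x_lx_sz+(1+\zeta x_l)(1-x_s)(\tfrac12-z)-F,\qquad F=320\,b\,\tilde x. \tag{4}$$
For the purpose of continuous dependence, extend this system past $z=0$ by the same formulas.

By (2), $\tilde x\le0.05e^{-4t}$, and $\tilde x=0$ for $t\ge1$. Hence $\frac12\int F\,dt\le\frac1{10}$. For $t\ge1$ we have $2\dot z\ge\min(2z,0.3)$. So every solution leaves $(0,\frac15)$, and it leaves through $\frac15$ exactly when it exceeds $\frac1{10}$ before reaching 0.

The set of $\lambda$ for which this happens is open and contains $(\frac1{10},\frac15)$. It omits all small $\lambda$, since the initial value of (4) tends to $(1+\zeta)/4-0.8<0$ as $\lambda\to0$. Let $\lambda_0$ be the largest omitted value, and let $t'$ be the time at which its solution reaches 0.

We claim that $t'>0.31$. Up to time $t'$ this solution has $z\le\frac1{10}$, so
$$x_s\ge\min(1,\,0.4e^{3t}).$$
For $t\le\min(t',0.31)$ we also have
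$$x_l\le1.7,\qquad \tilde x\ge0.051e^{-5t}-0.001\ge0.046e^{-5t},\qquad b\ge0.05-0.045t\ge0.049e^{-t}.$$
Using $a^2(1-0.4a)\le25/27$ with $a=e^{3t}$, we obtain
$$\tfrac12(1+\zeta x_l)(1-x_s)\le0.55e^{-6t}<0.7e^{-6t}\le F .$$
If $t'\le0.31$, the solution therefore crosses 0 with $\dot z<0$. So do the solutions with slightly larger $\lambda$, which contradicts the choice of $\lambda_0$. This proves the claim.

Since $0.4e^{0.93}>1$, the memory $x_s$ reaches 1 before $t'$ for all $\lambda$ near $\lambda_0$. After $t'$, Eq. (4) then gives $\dot z\le Xz$. As $\lambda\downarrow\lambda_0$ we have $z(t')\to0$, so the time of exit through $\frac15$ tends to infinity.

The suitable values of $\lambda$ thus include an open interval. They can be certified by finite-precision integration of a Lipschitz system, so a search over the rationals finds one. ∎

## IV. Saturated Dynamics

### A. Equations of Motion

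Put $y_i=10v_i$, where $v_i$ is the voltage of $u_i$. For $y\in Q$, the signal literals have levels in $[0.4,0.6]$.

Assume that the loads other than the brakes and the timer clauses have memory $(1,X)$. Assume also that the anchors of $d_0$, $e$ and the $d_r$ have memory $(0,X)$, that these relays are below $0.08$, and that $h$ and $p$ are near $\frac12$. By (1), a block $k\times(u_i;d,d')$ contributes
$$10Xk\,(\max(d,d')-1)\ \text{ to }\dot y_i,\qquad \tfrac X2\big(\tfrac{|k|}2+\tfrac{ky_i}{20}\big)\ \text{ to each of }\dot d,\ \dot d'.$$

If all $d_r<e$, the inputs exert no net force on the signals. Summing the contributions gives
$$\dot y=10JX\sum_rA_r(d_r-d_0)_+, \tag{5}$$
$$\dot d_r=\tfrac{Xn}2\Big[\tfrac49+\eta(B_r\cdot y+c_r)+\varphi\,(\tfrac1{18}-\eta c_r)-8\nu d_r\Big]. \tag{6}$$
Here $\varphi X\in[0,X]$ is the push of one brake on $\bar d_r$. For $r=\pm$, the stop clauses add $O(1/n)$ to the bracket, whatever their state.

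The dependence on $y$ cancels in the equations for $d_0$ and $e$. These relays relax to $1/(18\nu)+O(1/n)$ and $1/(14\nu)$, respectively. The variable $h$ does not move, and
$$\dot p=-X\big[(d_+-d_0)_+-(d_--d_0)_+\big]. \tag{7}$$

By (6), the interval $[0.054,0.064]$ is forward invariant for each $d_r$, whereas $e>0.07$. The anchors in question thus keep $\frac1{20}<C<\frac14$, and the loads in question keep $C>\frac14$. So all the assumptions persist as long as $y\in Q$ and $p\in[\frac13,\frac23]$.

Define
$$\xi_r=\frac{8\nu d_r-4/9}{\eta}\quad(r\ge0),\qquad \omega=\frac{5JX\eta}{4\nu},\qquad K=\frac{16\nu^2n}{5J\eta}.$$
When $\varphi=0$, Eqs. (5) and (6) become Eq. (3) in the time $\omega t$, exactly so for the original units. Since $y'=O(1)$, the lags decay at rate $K$ to $O(1/n)$ and stay there. Also $\xi_0=O(1/n)$. The unit "$-$" then contributes nothing.

### B. Starting and Stopping

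**Proposition IV.1 (Realization).** *Given a network and a rational $\sigma>0$, one can compute $n$ and a rational ball $U$ of initial voltages with the following property. Every standard trajectory of $\Phi$ from $U$ has a running phase $[t_0,t_1)$, with $t_1\le\infty$. In this phase $y$, as a function of $s=\omega(t-t_0)$, belongs to a $\sigma$-run with $|y(0)|\le\sigma$. Moreover:*

*(a) No solution is found before $t_1$.*

*(b) If $y_1\le\frac14$ throughout the phase, then either $t_1=\infty$ or $y(t_1)\in\partial Q$.*

*(c) Suppose that during the phase $y$ stays away from $\partial Q$, that $y_1\le\frac14$ for $s\le s_1$, and that $y_1\ge\frac34$ for $s\ge s_1+1$. Then a solution is found.*

*Proof.* We use two observations.

- *Slow memory.* Over a time $10^{-3}$, a memory that starts at its upper bound loses less than 1% of its value. During such a time, a pad that was saturated pushes each of its relays with strength at least $0.7X$, provided that its other relay is below $\frac14$.
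- *Ties.* Two absolutely continuous levels have equal derivatives almost everywhere on the set where they coincide. A relay therefore cannot rise while it is tied with a falling variable.

*Step 1: the ball.* Take $\lambda$ from Lemma III.2. On $[0,t_f]$, every clause has a unique lowest literal along the central trajectory. Let $U$ be a small ball in $[-1,1]^N$ about its initial voltages. Gronwall's inequality gives a computable radius that keeps all standard trajectories from $U$ as close to the central one as we wish up to $t_f$.

On $[t_f-1,t_f]$, the memories in Lemma III.1(ii) are driven strictly against their bounds, and so is $\tilde x$. At $t_f$ they therefore equal those bounds exactly on the nearby trajectories too.

*Step 2: the timer fires.* At $t_f$ we have $T,T'\le0.31$. While $g<\frac14$, slow memory shows that $T$ is pushed with strength at least $0.67X$, and $\bar T$ with strength at most $0.31X$. The same holds for $T'$. Both therefore fall at speed at least $X/6$ until they reach 0.

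As long as $T\ge g$, the brakes keep $g\ge0.06$. The anchors and the observation on ties keep $g\le0.07$. Hence within time $2/X$ there is an instant with $T<g\le0.08$.

Up to this instant, the signals, $h$, $p$ and the other relays obey a closed Lipschitz system. On its central solution $y=0$. By shrinking $U$, we keep them within $1/n$ of that solution.

*Step 3: the brakes disappear.* The anchors of $g$ now push only $T$. The brakes give $\dot g\ge nX/100$, while $\dot T,\dot T'\le X/2$. So $g$ reaches 1 within time $100/(nX)$, and at that moment $T<0.1$.

The two clauses of a brake have equal memory throughout, so $h$ does not move. Once $\bar g=0$, the brakes and the timer clauses exert no push on their other literals. Nothing then pushes $\bar T$ or $g$. From now on $\varphi=0$, and the brakes, timer clauses, kick clauses and anchors of $g$ stay satisfied.

Wait a further time $n^{-1/2}/\omega$ and call that moment $t_0$. By (5) and (7), $y$ and $p$ have moved by $O(n^{-1/2})$. The lags are now $O(1/n)$.

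Let $t_1$ be the infimum of the later times at which $y\in\partial Q$ or $p<e$. For large $n$, Section IV.A gives a $\sigma$-run on $[t_0,t_1)$. This remains true if $p$ becomes small, for two reasons.

- The stop clauses affect only $d_\pm$ and $d_0$, and only by $O(1/n)$.
- A tie $p=e$ can only raise $e$, and the exact value of $e$ does not enter (5) or (6) while $e<0.4$. To cover this case, we also end the phase if $e$ reaches $0.08$. We show below that this does not happen under the hypotheses of (b) or (c).

Before $t_1$, a pad on $d_r,e$ always contains a clause with $C\ge\frac12$. This proves (a).

If $y_1\le\frac14$, then $d_\pm<d_0$. By (7), $p$ stays fixed near $\frac12$, so $e$ stays anchored. This proves (b).

*Step 4: the stop signal.* Assume the hypotheses of (c). By (7), $|p'|\le0.1$, so $p\ge\frac13$ until $s_1+1$. From then on $d_+-d_0\ge\eta/41$.

During the next $25/(\eta X)$ units of time, the stop clauses lose only a fraction $O(1/X)$ of their memory. Hence $\dot p\le-\eta X/50$ while the phase lasts. The observation on ties keeps $e<0.075$. So the phase ends within this time, and there is an instant with $p<e\le0.08$.

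Everything that follows takes time $O(1/(nX))$, so slow memory applies. The anchors of $e$ now push only $p$. Thus $e$ cannot fall, and
$$\dot p\le\tfrac X2(2-6n_ep).$$
Hence $p$ drops below $0.01$ and stays there.

Every load pushes with strength at most $X$, so each $d_r$ with $r\ge1$ stays below $\frac17$. All but $O(1)$ of the loads of $d_0$ belong to pads, so $d_0$ stays above $0.03$. Once $p<0.01$, the anchors of $d_0$ therefore also push only $p$.

The pads now drive $e$ and $d_0$ above $\frac12$. Every clause in groups 1–4, other than the brakes, contains $\bar e$ or $\bar d_0$. The remaining anchors contain $p$ or some $d_r$ with $r\ge1$. So every clause has $C<\frac12$. ∎

## V. Arbitrary Dynamics and Chaos

*Proof of Theorem 1.* Approximate $f$ within $\varepsilon/2$ by a network field. Add one coordinate with zero velocity, and let it play the role of the stop signal $y_1$. Apply Proposition IV.1(a,b) with small $\sigma$. ∎

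*Proof of Theorem 3.* Take a smooth three-dimensional flow with a transverse planar section whose return map is Smale's horseshoe. Scale it so that the relevant orbit segments lie in the interior of $Q$.

There are then disjoint closed intervals $I_0,I_1$ and a closed interval $I$ with two properties. Each rectangle $I_a\times I$ returns with second coordinate in the interior of $I$. Its two end edges return strictly beyond opposite ends of $I_0\cup I_1$.

Approximate the field by a network, add a stop coordinate fixed at 0, and form $\Phi$. Consider the states in which:

- $g=1$ and $T=T'=b_j=0$, and every clause containing one of these variables has memory $(0,1)$;
- $h=p=o=o'=\frac12$, $d_0=1/(18\nu)$ and $e=1/(14\nu)$;
- all other memories are as in Section IV.A.

While $y\in Q$ and the lags lie in $[-\sigma,\sigma]$, all these coordinates are stationary. The remaining ones obey (3) with $\xi_0=0$. For large $n$, the box of lags is forward invariant.

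Let $I^*$ be the product of $I$ with that box. If the approximation is close and $\sigma$ is small, the return map $\Pi$ of (3) is continuous on each $S_a=I_a\times I^*$. It maps $S_a$ into $\mathbb R\times I^*$, and it sends the two end faces beyond opposite ends of $I_0\cup I_1$.

We finish with the usual covering argument [15]. The Poincaré–Miranda theorem gives a zero of a continuous map on a box whenever each component has opposite weak signs on its own pair of faces. Given a cyclic word $(a_j)$, apply it to the equations $x_{j+1}=\Pi(x_j)$ on $\prod_jS_{a_j}$. Pair the first component of each equation with the first coordinate of $x_j$. Pair the other components with the corresponding coordinates of $x_{j+1}$.

This gives a periodic orbit with the prescribed itinerary. By compactness, the set of full orbits of $\Pi$ in $S_0\cup S_1$ maps onto the full shift. Along these orbits some pad always contains a clause with $C=\frac12$, so none of them meets a solution. ∎

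## VI. Undecidability

A two-counter program has counters $k_1,k_2\ge0$ and three kinds of instruction: increment a counter; branch on whether a counter is zero, decrementing it if it is not; and halt. It is undecidable whether such a program halts from zero counters [16]. We may assume that the first instruction is not a halt.

### A. Registers and Modes

We use six registers $L_j$, with $j\in\{0,1,2,0^*,1^*,2^*\}$. The registers $j$ and $j^*$ are *partners*.

A *mode* drains one or two registers at a common speed and fills their partners $\Gamma$ times as fast, where $\Gamma\approx2$. It ends when a drained register $j$ is empty. Control then passes from the current mode $a$ to a mode $a'$, and we write $a\to_ja'$.

The counters are encoded as
$$L_i=\Gamma^{2k_i-1}L_0\qquad(i=1,2),$$
with the starred registers empty. We need two routines.

- *Scale $j$:* drain $j$, then drain $j^*$. This multiplies $L_j$ by $\Gamma^2$.
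- *Test $i$:* drain $0$ and $i$ together, and branch on which empties first. Register $i$ does so exactly when $k_i=0$. Then drain the other one, then $0^*$, then $i^*$. This multiplies $L_0$ and $L_i$ by $\Gamma^2$.

To increment $k_i$, scale $0$, $1$ and $2$, and then scale $i$ again. To branch on $k_i$, test $i$ and scale $3-i$. In the nonzero branch, then scale $0$ and $3-i$ once more.

Each instruction has its own modes and passes through between 6 and 10 of them. In particular, the graph of modes has no cycle of length 1 or 2. The halting mode does nothing and has no successor.

**Remark.** The register $L_0$ grows geometrically. A bounded error at each change of mode therefore has a summable effect on the ratios that encode the counters.

### B. The Network

The coordinates are a *latch* $q_a$ for each mode and a value $w_j=e^{-L_j}$ for each register. We center $Q$ at the starting point chosen in Section VI.C, which changes only the constants $c_r$. The latch of the halting mode is $y_1$.

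Let $\chi_c$ be the ramp that equals 0 below $c$, equals 1 above $c+0.1$, and is linear in between. Put
$$H_a=\min\Big\{\max\Big(\chi_{0.2}(q_a),\ \max_{a'\to_ja}\min\big(\chi_{0.7}(q_{a'}),\chi_{0.4}(w_j)\big)\Big),\ \ 1-\max_{a\to_ja'}\chi_{0.7}(q_{a'})\Big\},$$
where an empty maximum is 0. Thus a latch holds itself, is set by a predecessor that has finished, and is cleared by a successor.

By density and a finite search, we can choose units such that every $\sigma$-run with small $\sigma$ satisfies
$$|q_a'-1000(H_a-q_a)|\le50. \tag{8}$$
Call a latch *low* if it lies in $[-0.1,0.1]$, and *high* if it lies in $[0.9,1.1]$. By (8), latches stay in $[-0.1,1.1]$. While $H_a=0$, the latch becomes low within time $0.004$ and remains low. While $H_a=1$, it becomes high within the same time and remains high.

Let $\kappa_{aj}$ be $-1$ if mode $a$ drains $j$, $2$ if it fills $j$, and $0$ otherwise. For the registers we use the exact network field
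$$w_j'=-\sum_a\kappa_{aj}\big[(w_j+40q_a-26)_+-(40q_a-26)_+\big].$$

In a run, let $\Delta_{aj}$ be the difference of the two variables $\xi$ that belong to one bracket. By (3),
$$\Delta_{aj}'=K(w_j-\Delta_{aj}),$$
with no additive error. This is what allows $w_j$ to carry information however small it becomes.

For $0<\Delta_{aj}<1$, the bracket in the run equals $G_{aj}\Delta_{aj}$ with $G_{aj}\in[0,1]$. Here $G_{aj}=1$ if $q_a\ge0.7$, and $G_{aj}=0$ if $q_a\le0.6$. With $\rho_{aj}=\Delta_{aj}/w_j$, we get
$$L_j'=\sum_a\kappa_{aj}G_{aj}\rho_{aj},\qquad \rho_{aj}'=K(1-\rho_{aj})+\rho_{aj}L_j'. \tag{9}$$

Take $K\ge500$. As long as at most two latches exceed $0.6$ and all $w_j<0.6$, Eq. (9) preserves the bounds
$$\rho_{aj}\in[0.99,1.01],\qquad |L_j'|\le5.$$

Call the run *settled in $a$* if $q_a$ is high and all other latches are low. In that case $\rho_{aj}$ obeys $\rho'=K(1-\rho)+\kappa\rho^2$ with $\kappa=\kappa_{aj}$. It converges, at rate at least $K/2$, to a root $\rho_\kappa\in[0.99,1.01]$.

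Up to a total error below $0.01$, the mode therefore drains at speed $\rho_{-1}$ and fills at speed $2\rho_2$. These speeds are the same for all modes and registers. We set
$$\Gamma=2\rho_2/\rho_{-1}\in[1.96,2.05].$$

**Lemma VI.1 (Change of Mode).** *A run settled in $a$ remains so until a drained register $j$ reaches $w_j=0.4$. Let $a\to_ja'$. Suppose that at this moment every other register drained by $a$, and every register drained by $a'$, is at least 20. Then the run is settled in $a'$ within time $0.3$. Meanwhile all other latches stay low, and $w_j<0.6$.*

*Proof.* Before that moment, $H_a=1$ and all other $H$ vanish. This gives the first claim.

During the next time $0.3$, the registers named in the hypothesis keep $w<0.4$. So $H$ vanishes for all modes other than $a$ and $a'$.

While $q_{a'}<0.3$, the latch $q_a$ remains high and $L_j'\le-0.99$. If this lasts for time $\frac14$, then $w_j$ reaches $0.5$, which forces $H_{a'}=1$. Hence $q_{a'}$ reaches $0.3$ within time $0.254$, and at most $0.004$ after $w_j$ reaches $0.5$.

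From then on $H_{a'}=1$, because $a$ is not a successor of $a'$. After a further $0.004$, the latch $q_{a'}$ is high and $H_a=0$. After another $0.004$, the latch $q_a$ is low. Throughout, $w_j\le0.5e^{5\cdot0.012}<0.6$. ∎

### C. The Simulation

Define the *defects*
$$\delta_i=\ln(L_i/L_0)-(2k_i-1)\ln\Gamma\qquad(i=1,2).$$

**Lemma VI.2 (Simulation).** *There is an absolute constant $L_*$ with the following property. Let a $\sigma$-run with small $\sigma$ start settled in the first mode of an instruction. Suppose that all $\rho_{aj}\in[0.99,1.01]$, that the starred registers lie in $[\ln\frac53,3]$, that $L_0\ge L_*$, and that $|\delta_i|\le0.05$. Then, for as long as it lasts, the run follows the program from the counters $k_1,k_2$. Each instruction takes a finite time of at least 1.*

*Proof.* In an ideal mode that ends through register $j$, the drained registers lose $L_j$ and their partners gain $\Gamma L_j$. This is a linear map of maximum norm at most 4.

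By (9) and Lemma VI.1, the actual mode differs from this map by at most 4 in each coordinate. An instruction has at most 10 modes. Throughout the instruction, the error is therefore bounded by an absolute constant $E$, provided that the correct exits are taken and Lemma VI.1 applies.

Suppose that $|\delta_i|\le0.1$ at the start of the instruction, and let $L$ be the value of $L_0$ there. In the ideal computation, two competing registers differ by at least $L/3$. At each change of mode, every register that Lemma VI.1 requires to be large is at least $L/3$. If $L\ge1000(E+1)$, induction over the modes verifies both provisos. The starred registers again end in $[\ln\frac53,3]$.

The instruction replaces $L$ by at least $\Gamma^2L-E\ge3L$, and it changes each defect by at most $2E/L$. Take $L_*=1000(E+1)$. The total change of each defect over all instructions is then below $0.003$, so $|\delta_i|\le0.1$ forever. Every instruction drains register 0, which takes longer than one unit of time. ∎

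*Proof of Theorem 2.* Fix an integer $m\ge2L_*$. Choose the starting point with:

- the first latch equal to 1 and the other latches equal to 0;
- $w_0=4^{-m}$ and $w_1=w_2=2^{-m}$;
- the starred values equal to $\frac12$.

For a computable $\sigma$, every $\sigma$-run that starts within $\sigma$ of this point satisfies the hypotheses of Lemma VI.2 with zero counters. Such a run stays away from $\partial Q$. Apply Proposition IV.1.

If $P$ does not halt, the latch $y_1$ stays low. By (a) and (b), no solution is ever found.

If $P$ halts, then by (b) the running phase continues until the change to the halting mode begins. Within time $0.3$, the latch $y_1$ is high, and it remains high. By (c), a solution is found.

Finally, if $P$ halts after $S$ instructions, the time to solution is at least $S/\omega$. The numbers $\omega$, $N$ and $M$ are computable from $P$. A computable bound on the time to solution would thus bound $S$ and decide the halting problem. ∎
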